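# The Sample Complexity of Budgeted Minimax Policy Learning with Multi-Stage Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the return of an intervention depends on unidentified principal strata, the target of policy learning is the minimax value loss $R^*$. Existing analyses bound the worst-case loss of the fitted policy, which allows the strata to be rearranged after the sample is seen. A policymaker, however, faces one fixed population. We determine the sample size needed under both criteria at once, against an oracle with the same budget as the policy.

We assume ignorability, overlap, a known regular covariate law on $[0,1]^d$, $\beta$-Hölder observable probabilities, and a margin exponent $\alpha\in(0,1]$ that is uniform over shadow prices. Up to logarithms,
$$\rho^{-2}+\rho^{-(2+d/\beta)/(1+\alpha)}+\bar\rho^{-2}\rho^{-d/\beta}$$
observations suffice for an expected excess over $R^*$ of at most $\rho$ in every fixed population and at most $\bar\rho\ge\rho$ under the worst-case criterion. This holds for any finite number of treatments, outcome stages and budgets, and the unidentified scores need not be smooth. The bound is tight up to logarithms in the six-strata two-stage model when the value is unidentified, some return is positive, users who neither claim nor buy have zero return, the budget is below one half, and the constant defining the class is large enough. In that setting no learner is rate-optimal for both criteria.

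## 1. Introduction

A platform that issues coupons cares whether a user claims the coupon, whether the user buys, and whether the purchase would have happened anyway. These counterfactual responses define principal strata whose probabilities are only partially identified. *A Minimax Approach for Optimal Intervention Policy Learning with Two-Stage Outcomes* (ICML 2026, cited below as TS) formalizes this problem, derives minimax policies and bounds their excess worst-case value loss.

Two questions remain. First, the oracle in TS has no budget. Against an oracle that shares the policymaker's budget, the loss no longer separates across individuals, and the minimax policy changes. Second, it is not known how much data the problem requires.

The answer to the second question depends on the order of two operations. TS maximizes over the unidentified scores and then averages over samples. In deployment the scores are fixed before the sample is drawn, and the loss is affine in the policy. Errors at different covariate values can then cancel, provided the fitted assignment probabilities have little bias. We quantify this cancellation sharply. Our contributions are as follows:

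- We reduce the budgeted minimax problem to local matrix games linked by two price vectors, one for the oracle and one for the policymaker. With two treatments, one budget and atomless bounds, the minimax policy is an explicit lottery.
- Under the design, smoothness and margin assumptions stated in the abstract, we give a learner that attains the displayed sample size in any finite strata model. It always satisfies the budgets and fits no propensity model.
- We prove a matching lower bound in the model of TS, under the conditions on returns, budget and class constant stated in the abstract. For $\alpha=1$, the usual criterion costs the *product* $\rho^{-2}\cdot\rho^{-d/\beta}$, while a guarantee for the actual population costs the *sum* $\rho^{-2}+\rho^{-d/\beta}$, up to logarithms.
- In the same setting, every learner that is rate-optimal for the usual criterion is polynomially suboptimal for the fixed-population criterion.

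## 2. Related Work

TS builds on the counterfactual utilities of Ben-Michael et al. (2024). D'Adamo (2021), Ben-Michael (2025) and Zhang et al. (2026) study related partially identified policy problems. Their guarantees are upper bounds for a worst-case objective evaluated at the fitted policy. Huang & Jiang (2026) solve a constrained problem against a fixed benchmark. Their rule has the same three regions as Proposition 4.3, with the benchmark in place of our price-dependent lottery. Our use of dual solutions as valid bounds follows Ji et al. (2023) and Ben-Michael (2025).

Fractional minimax rules go back to Manski (2007); see Cui (2021) for covariates. Manski also observed that an unbiased estimate of such a rule has the same expected regret as the rule itself. Stoye (2012), Yata (2021), Montiel Olea et al. (2023) and Kido (2023) fix the state before sampling, as we do, and obtain exact solutions in specific experiments or local asymptotic solutions. Jiang & Zhang (2026) study low-bias equilibrium estimation for a single noisy matrix game. For known intervals and finitely many items, randomized minimax regret is a linear program (Mastin et al., 2014), and equilibria with two thresholds are familiar from security games (Korzhyk et al., 2011).

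Our analysis draws on undersmoothing (Bickel & Ritov, 2003; Newey & Robins, 2018), on the design and margin arguments of Audibert & Tsybakov (2007), and on bias–variance lower bounds (Derumigny & Schmidt-Hieber, 2023). The budget step adapts the minimax argument of Hart & Schmeidler (1989). To our knowledge, the fixed-population rate, its trade-off with the worst-case criterion, and a learner attaining that trade-off are new.

## 3. Preliminaries

### 3.1. Motivating Example

In the **six-strata model** of TS, $T$ indicates an offer, $I$ a claim and $Y$ a purchase, with $I(0)=0$ and $Y(1)\ge Y(0)$.

| Stratum | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $(I(1),Y(0),Y(1))$ | 000 | 001 | 011 | 100 | 101 | 111 |
| Return of an offer | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ | $r_6$ |

At most a fraction $\epsilon$ of users may receive an offer. Write $\mu_{iy|1}=P(I=i,Y=y\mid T=1,x)$ and $\mu_{1|0}=P(Y=1\mid T=0,x)$, and let $e_j$ be the conditional probability of stratum $j$. TS shows that the conditional return is $s\,e_2$ plus a linear function of $\mu$, where $s=r_2-r_3-r_5+r_6$. The sharp range of $e_2$ is
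$$\max\{0,\ \mu_{01|1}-\mu_{1|0}\}\le e_2\le \min\{\mu_{01|1},\ \mu_{01|1}+\mu_{11|1}-\mu_{1|0}\}.$$
We write $[L,U]$ for the resulting range of the *return*, and $W=U-L$.

### 3.2. Notations and Assumptions

Let $\mathcal A$ be a finite set of treatments, with $0$ denoting no intervention. The potential outcome $O(a)$ records all stages and takes finitely many values. The stratum $S=(O(a))_{a\in\mathcal A}$ lies in a known set $\mathcal S$, which may or may not encode monotonicity or exclusion restrictions. We observe $n$ independent copies of $(X,T,O)$, where $O=O(T)$.

The scores $e(x)\in\Delta(\mathcal S)$ give the law of $S$ given $X=x$. They determine the probabilities $\mu_{o|a}(x)=P(O(a)=o\mid x)$ through a known linear map $\mu=Be$. Put $\mathcal M=B\Delta(\mathcal S)$. Any measurable score function with $Be=\mu$ is called *compatible*. Unmarked norms and balls refer to the maximum norm.

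**Assumption 3.1** (Ignorability and overlap). $S\perp T\mid X$, and $P(T=a\mid X)\ge\eta>0$ for every $a$.

**Assumption 3.2** (Design and smoothness). The law $\nu$ of $X$ is known and has support $\mathcal X\subseteq[0,1]^d$. Its density is at most $C_0$, and every ball of radius $h\le1$ centered in $\mathcal X$ has mass at least $h^d/C_0$. The function $\mu$ extends to $[0,1]^d$ with $\beta$-Hölder norm at most $C_0$, where $\beta>0$.

A known $\nu$ corresponds to a platform that knows its user base. Integrals over $x$ are with respect to $\nu$. Constants $c,C>0$ may change from line to line and depend only on the model, the budgets and the parameters in our assumptions.

### 3.3. Policy Evaluation

Treatment $a$ has returns $r^a\in[-1,1]^{\mathcal S}$ and uses resources $\kappa_a\in[0,1]^m$, with $r^0=0$ and $\kappa_0=0$. For a lottery $q\in\Delta(\mathcal A)$, let $r(q)$ and $\kappa(q)$ be the corresponding averages. Given budgets $\epsilon\in(0,\infty)^m$, a policy $\pi:\mathcal X\to\Delta(\mathcal A)$ is *feasible* if $\int\kappa(\pi)\le\epsilon$. With $\pi$ and $\psi$ ranging over feasible policies, define
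$$V_e(\pi)=\int e\cdot r(\pi),\qquad R_e(\pi)=\sup_\psi V_e(\psi)-V_e(\pi),$$
$$R_{\sup}(\pi)=\sup_{e\text{ compatible}}R_e(\pi),\qquad R^*=\inf_\pi R_{\sup}(\pi).$$

A *learner* maps the sample and $\nu$, possibly at random, to a feasible policy $\hat\pi$. Since $R_e$ is affine, $\sup_e\mathbb E R_e(\hat\pi)=R_{\sup}(\mathbb E\hat\pi)\ge R^*$. Thus no learner can guarantee an expected loss below $R^*$. Over a class $\mathcal P$ of observable laws, the **realized excess** and the **worst-case excess** are
$$\mathcal E_n=\sup_{P\in\mathcal P}\ \sup_{e\text{ compatible}}\mathbb E\,\big(R_e(\hat\pi)-R^*\big)_+,\qquad
\mathcal E_n^{\sup}=\sup_{P\in\mathcal P}\mathbb E\,\big(R_{\sup}(\hat\pi)-R^*\big),$$
where $R^*$ is computed under $P$. We have $\mathcal E_n\le\mathcal E_n^{\sup}\le2$. The second is the type of criterion used in TS. The positive part in the first prevents good samples from offsetting bad ones, so it controls the policy that is actually deployed.

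## 4. The Minimax Approach

### 4.1. Partial Identification

The largest possible advantage of treatment $a$ over a lottery $q$ is
$$g_a(q,\mu)=\max\{e\cdot(r^a-r(q)):\ e\in\Delta(\mathcal S),\ Be=\mu\}.$$

**Lemma 4.1.** There is a finite set $\mathcal K$ of *plans*, each consisting of a lottery $q_k$ and vectors $(y_{ak})_{a\in\mathcal A}$, with the following properties. For $w\in\Delta(\mathcal K)$, write $q(w)=\sum_kw_kq_k$ and $y_a(w)=\sum_kw_ky_{ak}$.

1. $y_a(w)\cdot\mu\ge g_a(q(w),\mu)$ for all $w$, $a$ and $\mu\in\mathcal M$.
2. For each $q$ and $\mu\in\mathcal M$, some $w$ with $q(w)=q$ gives equality for all $a$.

We fix such a family as part of the model.

The **binary case** means two treatments and the single budget $\int\pi\le\epsilon<1$, where $\pi$ is now the probability of treatment. It allows any number of stages. The sharp bounds $U$ and $L$ on the return are then a minimum and a maximum of finitely many linear functions of $\mu$, called *pieces*. Here we use one plan for each piece: "do not treat" with $y_0=0$ and $y_1$ an upper piece, or "treat" with $y_1=0$ and $-y_0$ a lower piece.

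### 4.2. The Minimax Policy Relative to the Budgeted Oracle

Let $\Lambda=\{\lambda\ge0:\lambda\cdot\epsilon\le1\}$. For an oracle price $\lambda$ and a policymaker price $\gamma$, define a matrix game and its value by
$$M_{ak}(\mu;\lambda,\gamma)=y_{ak}\cdot\mu-\lambda\cdot\kappa_a+\gamma\cdot\kappa(q_k),\qquad
v(\mu;\lambda,\gamma)=\min_{w\in\Delta(\mathcal K)}\max_a\,(Mw)_a.$$
We omit the prices when they are fixed.

**Theorem 4.2.** With $\Phi(\lambda,\gamma)=(\lambda-\gamma)\cdot\epsilon+\int v(\mu(x);\lambda,\gamma)$,
$$R^*=\min_{\lambda\in\Lambda}\max_{\gamma\in\Lambda}\Phi(\lambda,\gamma).$$

**Proposition 4.3** (Optimal policy). In the binary case, suppose that $L(X)$ and $U(X)$ have no atoms. Let $[\cdot]_0^1$ denote truncation to $[0,1]$, and set
$$\pi^*=\begin{cases}1,&L>\gamma,\\ \big[\frac{U-\lambda}{W}\big]_0^1,&L<\gamma<U,\\ 0,&U<\gamma,\end{cases}
\qquad
\psi^*=\begin{cases}1,&L>\lambda,\\ \big[\frac{\gamma-L}{W}\big]_0^1,&L<\lambda<U,\\ 0,&U<\lambda.\end{cases}$$
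There are $\lambda,\gamma\ge0$ for which both policies are feasible and $\gamma(\epsilon-\int\pi^*)=\lambda(\epsilon-\int\psi^*)=0$. For any such pair, $R_{\sup}(\pi^*)=R^*$.

The three rankings of TS were designed for other benchmarks, and each can miss $R^*$ by an unbounded factor. Take $r_2=1$, all other returns zero, and $\epsilon=1/2$. Let half of the users have return in $[0,1/2]$ and the rest have known return $z\in(0,1/2)$. Treating the first half has worst-case loss $z/2$, and treating the second has worst-case loss $(1/2-z)/2$. The never-treat benchmark ranks by $L$, which fails as $z\to0$. The other two benchmarks rank by $U$ here, which fails as $z\to1/2$.

### 4.3. The Margin Condition

A *basis* is a pair $F\subseteq\mathcal A$, $J\subseteq\mathcal K$ with $|F|=|J|$. Given $\xi\in\mathbb R^{\mathcal A}$, it is *optimal at* $(\mu,\xi)$ if the following hold:

- There is a unique $w$ supported on $J$, with entries summing to one, for which $(M(\mu)w+\xi)_a$ is constant over $a\in F$.
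- This $w$ is nonnegative, and the rows in $F$ maximize $(M(\mu)w+\xi)_a$.
- For some $p\in\Delta(F)$, every $k\in J$ minimizes $(p^\top M(\mu))_k$.

Then $(p,w)$ is an equilibrium of the game with rows shifted by $\xi$. The vector $p$ is unique because it solves the transposed linear system.

Let $\tau(\mu;\lambda,\gamma)$ be the largest $t\in[0,1]$ such that a single basis is optimal at all $(\mu',\xi)$ with $\mu'\in\mathcal M$, $\|\mu'-\mu\|<t$ and $\|\xi\|<t$. By the triangle inequality, $\tau$ is 1-Lipschitz in $\mu$.

**Assumption 4.4** (Margin). For a fixed $\alpha\in(0,1]$, all $\lambda,\gamma\in\Lambda$ and all $t>0$,
$$\nu\{\tau(\mu(X);\lambda,\gamma)\le t\}\le C_0t^\alpha.$$

In the binary case this follows from familiar conditions. Let $\mathrm{gap}$ be the smaller of the two differences between the best and second-best pieces of $L$ and of $U$, taking a difference to be infinite if there is only one piece.

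**Lemma 4.5.** In the binary case,
$$\tau\ge c\min\{1,\ |L-\lambda|,\ |U-\lambda|,\ |L-\gamma|,\ |U-\gamma|,\ \mathrm{gap}\}.$$

For example, in the six-strata model with $s\ne0$, Assumption 4.4 holds with $\alpha=1$ and some $C_0$ if $L$, $U$, $\mu_{01|1}-\mu_{1|0}$ and $\mu_{11|1}-\mu_{1|0}$ have bounded densities.

From now on, $\mathcal P$ is the class of all laws satisfying Assumptions 3.1, 3.2 and 4.4.

## 5. Policy Learning from Data

### 5.1. Estimation of Conditional Probabilities

For a large constant $C_1\ge1$, put
$$\delta=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}},\qquad \sigma(h)=\sqrt{\frac{\log n}{nh^d}},\qquad h_{\min}=\Big(\frac{C_1\log n}{n}\Big)^{1/d}.$$
Note that $\sigma(\delta^{1/\beta})=\delta$.

Split the sample into two halves. For dyadic $h\in[h_{\min},1]$ and $x\in\mathcal X$, take the dyadic cube of side $h$ containing $x$ and enlarge it concentrically by a factor of three. Among the units of one half that lie in this cube and have $T=a$, fit a polynomial of degree less than $\beta$ to $\mathbb I\{O=o\}$ by least squares. Its value at $x$ has the form
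$$\hat\mu_{h,o|a}(x)=\sum_i\ell_{iah}(x)\,\mathbb I\{O_i=o\}.$$
Set the weights to zero if the fit is not unique. Let $\bar\mu_h$ be the conditional mean of $\hat\mu_h$ given the design $(X_i,T_i)_i$, and let $\zeta_h=\hat\mu_h-\bar\mu_h$.

**Lemma 5.1.** Under Assumptions 3.1 and 3.2, there is a design event of probability at least $1-C/n$ on which, for all $h,x,a,i$,
$$\sum_{i'}|\ell_{i'ah}(x)|\le C,\qquad \int|\ell_{iah}|\le C/n,\qquad \|\bar\mu_h(x)-\mu(x)\|\le Ch^\beta.$$
Outside a further event of probability at most $C/n$, we also have $\|\zeta_h(x)\|\le C\sigma(h)$ for all $h,x$.

The *pilot* $\tilde\mu$ is the first-half estimate with $h\asymp\delta^{1/\beta}$, after Euclidean projection onto $\mathcal M$. On the events of the lemma, $\|\tilde\mu-\mu\|\le C\delta$ throughout $\mathcal X$. Below, $\hat\mu_h$ always comes from the second half.

### 5.2. Learning the Optimal Policy

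The learner solves the pilot game and then corrects its bias, using the smallest bandwidth whose noise the solution can absorb.

**Algorithm 1.** *Input:* a dyadic $h_0\in[h_{\min},\delta^{1/\beta}]$, a large constant $C_2$, and a finite $1/n$-net $\Gamma\subseteq\Lambda$.

**Step 1 (pilot game).** For $\lambda,\gamma\in\Gamma$ and $x\in\mathcal X$, let $t=\tau(\tilde\mu(x);\lambda,\gamma)$. If $t>0$, take the first basis attaining $t$. Denote its solution at $(\tilde\mu(x),\xi)$ by $(p,w(\xi))$, and put $w=w(0)$. If $t=0$, let $(p,w)$ be the lexicographically first equilibrium of $M(\tilde\mu(x))$.

**Step 2 (correction).** If $t\ge C_2\delta$, let $h$ be the smallest dyadic bandwidth with $h\ge h_0$ and $\sigma(h)\le t/C_2$. Compute
$$\hat\xi=\{M(\hat\mu_h(x))-M(\tilde\mu(x))\}\,w,$$
and set $\hat w_{\lambda\gamma}(x)=w(\hat\xi)$ if $\|\hat\xi\|\le t/2$. In all other cases set $\hat w_{\lambda\gamma}(x)=w$.

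**Step 3 (oracle price).** Choose $\hat\lambda\in\Gamma$ to minimize $\max_{\gamma\in\Gamma}\hat\Phi(\lambda,\gamma)$, where
$$\hat\Phi(\lambda,\gamma)=(\lambda-\gamma)\cdot\epsilon+\int p^\top M(\hat\mu_{h_0})\,w.$$

**Step 4 (budgets).** Put $w_\gamma=\hat w_{\hat\lambda\gamma}$ and $K_\gamma=\int\kappa(q(w_\gamma))$. Choose $\varpi\in\Delta(\Gamma)$ to minimize
$$\max_{\gamma'\in\Lambda}\sum_\gamma\varpi_\gamma(\gamma'-\gamma)\cdot(K_\gamma-\epsilon).$$
Let $z=\max_{i\le m}\big(\sum_\gamma\varpi_\gamma K_{\gamma,i}/\epsilon_i-1\big)_+$. Output the policy $\hat\pi$ that follows $\sum_\gamma\varpi_\gamma q(w_\gamma)$ with probability $1/(1+z)$ and otherwise assigns treatment $0$.

In the lottery region of Proposition 4.3, Step 2 replaces the pilot probability $\tilde\pi$ by
$$\tilde\pi+\frac{(1-\tilde\pi)(\hat U-\tilde U)+\tilde\pi(\hat L-\tilde L)}{\tilde U-\tilde L},$$
where $\hat U$ and $\hat L$ evaluate the pilot's active pieces at $\hat\mu_h$. When $t$ is of constant order and $h_0\asymp h_{\min}$, this correction uses only $O(\log n)$ neighbors.

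### 5.3. Excess Value Loss

**Theorem 5.2** (Upper bound). In every finite strata model, for all large $n$, Algorithm 1 returns a feasible policy and satisfies, over $\mathcal P$,
$$\mathcal E_n\le C\Big\{n^{-1/2}+\big(h_0^\beta+\delta^{1+\alpha}\big)\log n\Big\},\qquad
\mathcal E_n^{\sup}\le C\sqrt{\frac{\log n}{nh_0^d}}.$$

**Theorem 5.3** (Lower bound). Consider the six-strata model with $s\ne0$, $r_1=0$, $\max_jr_j>0$ and $\epsilon\in(0,1/2)$. Let $\eta\le1/2$, and let $C_0$ be sufficiently large in terms of $r,\epsilon,d,\beta,\alpha$. Every learner satisfies the following over $\mathcal P$.

(a) For all large $n$, $\ \mathcal E_n\ge c\,\big(n^{-1/2}+n^{-\beta(1+\alpha)/(2\beta+d)}\big)$.

(b) If $0<\rho\le c$, $0<\bar\rho\le2$, $\mathcal E_n\le\rho$ and $\mathcal E_n^{\sup}\le\bar\rho$, then
$$n\ge \frac{c\,\bar\rho^{-2}\rho^{-d/\beta}}{\log^2(4/\bar\rho)}.$$

Together these give our main result. Let $N(\rho,\bar\rho)$ be the least $n$ for which some learner has both $\mathcal E_n\le\rho$ and $\mathcal E_n^{\sup}\le\bar\rho$ over $\mathcal P$.

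**Theorem 5.4** (Sample complexity). Let $0<\rho\le\bar\rho\le2$ with $\rho$ sufficiently small, and put
$$N_0=\rho^{-2}+\rho^{-(2+d/\beta)/(1+\alpha)}+\bar\rho^{-2}\rho^{-d/\beta}.$$
In every finite strata model, $N(\rho,\bar\rho)\le N_0\log^C(1/\rho)$. Under the conditions of Theorem 5.3, $N(\rho,\bar\rho)\ge cN_0/\log^2(4/\bar\rho)$.

**Corollary 5.5.** Assume the conditions of Theorem 5.3.

1. Up to logarithms, the optimal worst-case excess is $n^{-\beta/(2\beta+d)}$ and the optimal realized excess is
$$n^{-\min\left\{\frac12,\ \frac\beta d,\ \frac{\beta(1+\alpha)}{2\beta+d}\right\}}.$$
If $\alpha\beta>d/2$, the latter is exactly of order $n^{-1/2}$.
2. Every learner with $\mathcal E_n^{\sup}\le n^{-\beta/(2\beta+d)+o(1)}$ has $\mathcal E_n\ge n^{-\beta/(2\beta+d)-o(1)}$.
3. If $\alpha=1$ and $\beta\le d/2$, every learner with the optimal realized excess $\mathcal E_n\le n^{-\beta/d+o(1)}$ has $\mathcal E_n^{\sup}\ge n^{-o(1)}$.

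The rate $n^{-\beta/d}$ is the rate for recovering a Hölder function from *noiseless* evaluations. For example, take $d=2$, $\beta=1$ and $\alpha=1$. The best worst-case excess is about $n^{-1/4}$, and the best realized excess is about $n^{-1/2}$. Any learner that attains the latter has a worst-case excess that decays more slowly than every power of $n$.

## 6. Conclusion

We have characterized, up to logarithms, the data needed to approach the minimax loss against a budgeted oracle. The worst-case loss of a fitted policy can overstate this requirement by a polynomial factor, and optimizing it can rule out the learners with the best guarantees for the actual population.

Several limitations remain. The algorithm uses $\nu$, $\beta$ and the constants of the class. The margin condition must hold at all prices, and we reduce it to elementary conditions only in the binary case. The lower bound is proved for the six-strata model, so other models may be easier. The number of plans and the constants can grow quickly with the size of the model, and we report no experiments.

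## A. Proofs in Section 4

**Proof of Lemma 4.1.** Consider the polyhedron
$$\{(q,(y_a)_a):\ q\in\Delta(\mathcal A),\ B^\top y_a\ge r^a-r(q)\text{ for all }a\}.$$
It is the sum of the convex hull of finitely many points and its recession cone. Take these points as the plans. Property 1 is weak duality.

Given $q$ and $\mu$, strong duality supplies a point of the polyhedron with this $q$ and with $y_a\cdot\mu=g_a(q,\mu)$ for all $a$. A recession direction has the form $(0,(y'_a)_a)$ with $B^\top y'_a\ge0$, so $y'_a\cdot\mu\ge0$. Removing the recession part therefore cannot increase $y_a\cdot\mu$. Together with property 1, this gives property 2. ∎

**Lemma A.1** (Budget step). Fix $\lambda\in\Lambda$, and apply Step 4 to arbitrary measurable maps $w_\gamma:\mathcal X\to\Delta(\mathcal K)$. The output $\pi$ is feasible. For every compatible $e$,
$$R_e(\pi)\le \frac Cn+\max_{\gamma\in\Gamma}\Big\{(\lambda-\gamma)\cdot\epsilon+\int\big[M(\mu;\lambda,\gamma)w_\gamma\big]_{a_\lambda(x)}\Big\},$$
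where $a_\lambda(x)$ is the first maximizer of $e(x)\cdot r^a-\lambda\cdot\kappa_a$.

*Proof.* Feasibility follows from the definition of $z$. By the minimax theorem, the optimum in Step 4 equals $\max_{\gamma'\in\Lambda}\min_{\gamma\in\Gamma}(\gamma'-\gamma)\cdot(K_\gamma-\epsilon)$. This is at most $C/n$, as one sees by taking $\gamma$ nearest to $\gamma'$. Maximizing over the vertices of $\Lambda$ in Step 4 gives
$$z+\sum_\gamma\varpi_\gamma\,\gamma\cdot(\epsilon-K_\gamma)\le C/n.\tag{1}$$

Every feasible $\psi$ has $V_e(\psi)\le\lambda\cdot\epsilon+\int(e\cdot r^{a_\lambda}-\lambda\cdot\kappa_{a_\lambda})$. Hence, by Lemma 4.1,
$$R_e(q(w_\gamma))\le(\lambda-\gamma)\cdot\epsilon+\int[Mw_\gamma]_{a_\lambda}+\gamma\cdot(\epsilon-K_\gamma),$$
where $R_e$ is extended to infeasible policies by the same formula. Average over $\varpi$. Dividing a value in $[-1,1]$ by $1+z$ lowers it by at most $z$, so (1) completes the proof. ∎

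**Proof of Theorem 4.2.** Apply Lemma A.1 with $w_\gamma$ optimal in the true game, and let the mesh of the net tend to zero. This gives $R^*\le\max_{\gamma\in\Lambda}\Phi(\lambda,\gamma)$ for every $\lambda\in\Lambda$.

Conversely, fix a feasible $\pi$ and write $g_a=g_a(\pi(x),\mu(x))$. We claim that
$$R_{\sup}(\pi)=\sup_{\psi\text{ feasible}}\int\sum_a\psi_ag_a.\tag{2}$$
The inequality "$\le$" is immediate. For a deterministic $\psi$, choosing $e(x)$ to attain $g_a$ at the selected treatment shows that $R_{\sup}(\pi)\ge\int\sum_a\psi_ag_a$. On an atomless space, any lottery can be replaced by a deterministic choice while preserving finitely many integrals (Dvoretzky et al., 1951). This proves (2).

Treatment $0$ is strictly feasible, so Lagrange duality turns (2) into
$$R_{\sup}(\pi)=\min_{\lambda\ge0}\Big\{\lambda\cdot\epsilon+\int\max_a(g_a-\lambda\cdot\kappa_a)\Big\}.$$
The objective is at least $\lambda\cdot\epsilon+\int g_0$, and at $\lambda=0$ it is at most $1+\int g_0$. Thus a minimizer $\lambda$ lies in $\Lambda$. By property 2 of Lemma 4.1,
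$$\max_a(g_a-\lambda\cdot\kappa_a)+\gamma\cdot\kappa(\pi)\ge v(\mu;\lambda,\gamma).$$
Integrating and using feasibility gives $R_{\sup}(\pi)\ge\Phi(\lambda,\gamma)$ for all $\gamma\in\Lambda$. ∎

In the binary case, (2) reads $R_{\sup}(\pi)=\sup_\psi G(\pi,\psi)$, where
$$G(\pi,\psi)=\int(\psi U-\pi L-\pi\psi W).\tag{3}$$

**Proof of Proposition 4.3.** Add $\gamma\pi-\lambda\psi$ to the integrand of (3). The coefficient of $\pi$ is then $\gamma-L-\psi W$, and that of $\psi$ is $U-\lambda-\pi W$. If both prices lie in $(L,U)$, both coefficients vanish at $(\pi^*,\psi^*)$. Otherwise, almost everywhere, exactly one of the following cases holds.

| Case | $(\pi^*,\psi^*)$ | Coefficient of $\pi$ | Coefficient of $\psi$ |
|---|---|---|---|
| $U>\gamma,\ L>\lambda$ | $(1,1)$ | $\gamma-U<0$ | $L-\lambda>0$ |
| $\gamma<L<\lambda$ | $(1,0)$ | $\gamma-L<0$ | $L-\lambda<0$ |
| $\lambda<U<\gamma$ | $(0,1)$ | $\gamma-U>0$ | $U-\lambda>0$ |
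| $L<\gamma,\ U<\lambda$ | $(0,0)$ | $\gamma-L>0$ | $U-\lambda<0$ |

So $(\pi^*,\psi^*)$ is a pointwise saddle point. Feasibility and complementary slackness make it a saddle point of $G$ over feasible policies.

Since there are no atoms, the map
$$(\lambda,\gamma)\mapsto\Big(\big[\lambda+\textstyle\int\psi^*-\epsilon\big]_0^1,\ \big[\gamma+\int\pi^*-\epsilon\big]_0^1\Big)$$
is continuous on $[0,1]^2$, so it has a fixed point by Brouwer's theorem. Neither coordinate of the fixed point equals $1$, because $U<1$ almost everywhere. The fixed-point equations are then the required conditions. ∎

**Proof of Lemma 4.5.** Perturb $\mu$ and $\xi$ by less than a small multiple of the stated minimum. The best pieces do not change, and their plans weakly dominate the other plans.

If both prices lie in $(L,U)$, take both rows and these two plans. The probability of treatment is $(U-\lambda+\xi_1-\xi_0)/W$, and $p_1=(\gamma-L)/W$. Both stay in $(0,1)$. Otherwise take the single row and plan given by the table above. Its strict inequalities persist under the perturbation. ∎

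## B. Proofs of the Upper Bounds

**Proof of Lemma 5.1.** Rescale an enlarged cube to a fixed cube, and let $\phi$ be the vector of monomials of degree less than $\beta$. The original cube has mass at least $h^d/C_0$. Uniformly over unit vectors $b$, the Lebesgue measure of $\{|b\cdot\phi|\le z\}$ in the fixed cube tends to zero with $z$, by compactness. The density bound and overlap therefore imply that the expectation of
$$\frac1{nh^d}\sum_i\phi(X_i)\phi(X_i)^\top\,\mathbb I\{T_i=a,\ X_i\text{ in the cube}\}$$
has eigenvalues in $[c,C]$.

By Bernstein's inequality, the matrix itself has eigenvalues in $[c/2,2C]$ except with probability $Ce^{-cnh^d}$. There are $O(n)$ cubes over all bandwidths, so a union bound applies when $C_1$ is large. On this event each cube contains $O(nh^d)$ units, and
$$|\ell_{iah}(x)|\le C(nh^d)^{-1}\,\mathbb I\{\|X_i-x\|\le2h\}.$$
This gives both bounds on the weights. The weights reproduce polynomials, so Taylor's theorem gives the bias bound. Hoeffding's inequality for each fitted coefficient, conditional on the design, and another union bound give the noise bound. ∎

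**Lemma B.1** (Local expansion). Fix the prices and $\mu,\tilde\mu\in\mathcal M$, and let $t,p,w,w(\xi)$ be as in Step 1. Put $D=M(\mu)-M(\tilde\mu)$. Suppose that $\|\mu-\tilde\mu\|$ and all $|D_{ak}|$ are at most $\delta'<t$. Then
$$|p^\top M(\mu)w-v(\mu)|\le2\delta'^2/t,\tag{4}$$
and for $\|\xi\|<t$,
$$\max_a[M(\mu)w(\xi)]_a-v(\mu)\le2\|\xi-Dw\|+2\delta'(\delta'+\|\xi\|)/t.\tag{5}$$

*Proof.* The map $w(\cdot)$ is affine and sends the open ball of radius $t$ into the simplex. Hence $\|w(\xi)-w\|_1\le2\|\xi\|/t$. Averaging the maximal rows with weights $p$ gives
$$\max_a[M(\tilde\mu)w(\xi)+\xi]_a=v(\tilde\mu)+p\cdot\xi.\tag{6}$$

The same basis is optimal at $(\mu,0)$. Let $w'$ be its solution there. Since $M(\mu)w'=M(\tilde\mu)w'+Dw'$, uniqueness gives $w'=w(Dw')$. Then (6) gives $v(\mu)=v(\tilde\mu)+p^\top Dw'$. Therefore
$$p^\top M(\mu)w-v(\mu)=p^\top D(w-w'),$$
and (4) follows.

For (5), write
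$$M(\mu)w(\xi)=\{M(\tilde\mu)w(\xi)+\xi\}+\{Dw-\xi\}+D\{w(\xi)-w\}.$$
By (6), each entry of the first term is at most $p^\top M(\mu)w+\|\xi-Dw\|$. The last term has norm at most $2\delta'\|\xi\|/t$. Now apply (4). ∎

**Lemma B.2** (Integrated noise). Condition on the first half and on a second-half design in the event of Lemma 5.1. Let $\mathcal F$ be a finite class of vector functions, bounded by $C$, whose $L^2(\nu)$ covering numbers at radius $z\le1$ are at most $(C/z)^C$. If each $f\in\mathcal F$ vanishes outside a set of mass at most $u$, then
$$\mathbb E\max_{f\in\mathcal F}\Big|\int f\cdot\zeta_h\Big|\le Cn^{-1/2}u^{1/4}.$$

*Proof.* We may assume $u\le1$ and treat each coordinate separately. The integral is a sum of independent, centered, bounded variables with coefficients $\int f\ell_{iah}$. By Cauchy–Schwarz and Lemma 5.1,
$$\sum_i\Big(\int f\ell_{iah}\Big)^2\le\sum_i\Big(\int|\ell_{iah}|\Big)\Big(\int f^2|\ell_{iah}|\Big)\le\frac Cn\int f^2.$$
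The same holds for differences of functions. By Hoeffding's inequality, the process is sub-Gaussian for the metric $Cn^{-1/2}\|\cdot\|_{L^2(\nu)}$. Dudley's entropy bound (van der Vaart & Wellner, 1996, Corollary 2.2.8) gives $Cn^{-1/2}\sqrt{u\log(2/u)}\le Cn^{-1/2}u^{1/4}$. ∎

**Proof of Theorem 5.2.** Feasibility follows from Lemma A.1. Work on the events of Lemma 5.1 for both halves. Their complement contributes at most $C/n$ to either excess. Fix a compatible $e$ and define
$$H_{\lambda\gamma}(x)=[M(\mu(x))\hat w_{\lambda\gamma}(x)]_{a_\lambda(x)}-v(\mu(x)).$$
The function $\Phi$ is Lipschitz. Lemma A.1, Theorem 4.2 and the choice of $\hat\lambda$ therefore give
$$R_e(\hat\pi)-R^*\le\frac Cn+2\max_{\Gamma^2}|\hat\Phi-\Phi|+\max_{\Gamma^2}\int H_{\lambda\gamma}.\tag{7}$$
Since $\tau$ is Lipschitz, the pilot radius $t$ satisfies, at all prices and for all $t'>0$,
$$\nu\{t\le t'\}\le C(t'+\delta)^\alpha.\tag{8}$$

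*Points with $t<C_2\delta$.* Here $\hat w=w$. The value of a game is 1-Lipschitz in its entries, so both $H_{\lambda\gamma}$ and $|p^\top M(\mu)w-v(\mu)|$ are at most $C\delta$. By (8), these points contribute at most $C\delta^{1+\alpha}$ to either integral.

*Points with $t\ge C_2\delta$.* Since $\sigma(\delta^{1/\beta})=\delta\le t/C_2$, we have $h\le2\delta^{1/\beta}$. Thus
$$\|\hat\xi\|\le C\{\delta+h^\beta+\sigma(h)\}\le Ct/C_2,$$
with $C$ independent of $C_2$. For large $C_2$ the correction is always accepted, and Lemma B.1 applies with $\delta'=C\delta$.

Let $A(\xi)=[M(\mu)w(\xi)]_{a_\lambda(x)}-v(\mu)$, and let $b$ be the gradient of this affine function. By (5), $A\le C_3t$ on $\{\|\xi\|<t\}$ for a constant $C_3$. Since $\|\hat\xi\|\le t/2$, this implies
$$A(\hat\xi)+\tfrac t2\|b\|_1\le C_3t.$$
If $\|b\|_1>2C_3$, then $H_{\lambda\gamma}=A(\hat\xi)<0$. In words, a point at which the loss is very sensitive to the noise has enough slack to absorb it.

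Otherwise, put $\bar\xi=\{M(\bar\mu_h)-M(\tilde\mu)\}w$. Then $\|\bar\xi-Dw\|\le Ch^\beta$, $\|\bar\xi\|\le C\delta$, and $\hat\xi_a-\bar\xi_a=y_a(w)\cdot\zeta_h$. Applying (5) at $\bar\xi$, we obtain in both cases
$$H_{\lambda\gamma}\le C\Big(h^\beta+\frac{\delta^2}t\Big)+f_{\lambda\gamma}\cdot\zeta_h,\qquad
f_{\lambda\gamma}=\mathbb I\{\|b\|_1\le2C_3\}\sum_ab_ay_a(w).\tag{9}$$

*The bias terms.* Either $h=h_0$ or $\sigma(h/2)>t/C_2$. Hence $h^\beta\le h_0^\beta+C\delta(\delta/t)^{2\beta/d}$. Summing over the shells $t\in[2^i\delta,2^{i+1}\delta)$ and using (8),
$$\int_{t\ge C_2\delta}\Big(h^\beta+\frac{\delta^2}t\Big)\le h_0^\beta+C\delta^{1+\alpha}\sum_{0\le i\le\log_2(1/\delta)}\big(2^{i(\alpha-2\beta/d)}+2^{i(\alpha-1)}\big)\le C(h_0^\beta+\delta^{1+\alpha})\log n.\tag{10}$$
The last step uses $\alpha\le1$ and $\delta^{1+2\beta/d}=(\log n/n)^{\beta/d}\le h_0^\beta$. By (4), (10) and the bias bound at $h_0$, we also have
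$$|\hat\Phi-\Phi|\le C(h_0^\beta+\delta^{1+\alpha})\log n+\Big|\int\Big(\sum_ap_ay_a(w)\Big)\cdot\zeta_{h_0}\Big|.\tag{11}$$

*The noise terms.* For each dyadic $h$, restrict $f_{\lambda\gamma}$ to the points at which Step 2 selects $h$. This restriction says that $t$ lies in an interval. The restricted functions, and the weight $\sum_ap_ay_a(w)$ in (11), are bounded and do not depend on the second half of the sample.

Each of them is a fixed semialgebraic function of $(\tilde\mu(x),\mu(x),e(x))$, with the prices and the interval endpoints as parameters. Indeed, every definition involved is a first-order formula over the reals. A semialgebraic family of sets has finite VC dimension (van den Dries, 1998, Chapter 5). A bounded VC-subgraph class has polynomial $L^2$ covering numbers under every probability measure (van der Vaart & Wellner, 1996, Theorem 2.6.7). So Lemma B.2 applies, with constants independent of $n$ and $e$.

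If Step 2 selects $h>h_0$, then $C_2\delta\le t\le C\sigma(h)$. By (8), this happens on a set of mass at most $C\sigma(h)^\alpha$. The expected maximum of all noise terms in (9) and (11) is therefore at most
$$Cn^{-1/2}\Big(1+\sum_{h>h_0}\sigma(h)^{\alpha/4}\Big)\le Cn^{-1/2},$$
because the sum is geometric and $\sigma(h_{\min})\le1$. Together with (7), (10) and (11), this proves the bound on $\mathcal E_n$.

*The worst-case excess.* At corrected points, apply (5) directly at $\hat\xi$. This gives $H_{\lambda\gamma}\le C\{\delta+\sigma(h_0)\}$ at every point, simultaneously for all $e$. Likewise $|\hat\Phi-\Phi|\le C\{\delta+\sigma(h_0)\}$. Since $\delta\le\sigma(h_0)$, taking the supremum over $e$ in (7) proves the bound on $\mathcal E_n^{\sup}$. ∎

## C. Proof of Theorem 5.3

### C.1. Two reductions

Choose $e^\circ$ in the interior of the simplex, close to a vertex with positive return. At a vertex the return is identified. By continuity, and because $s\ne0$, we can arrange that $l=L(Be^\circ)$ and $u=U(Be^\circ)$ satisfy $0<l<u<2l$ and that $\mathrm{gap}>0$.

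Mix $e^\circ$, with weight $\theta(x)$, with stratum 1. All pieces are linear and vanish at stratum 1, because $r_1=0$. The resulting observable law therefore has
$$L=\theta l,\qquad U=\theta u,$$
and its gap is proportional to $\theta$. Let $T$ be a fair coin.

On $\mathcal X$, our functions $\theta$ will stay in a fixed compact subinterval of $(0,1)$. The likelihood score of one observation with respect to $\theta$ is then bounded, and Kullback–Leibler divergences are at most $C(\theta-\theta')^2$. By Lemma 4.5, Assumption 4.4 holds for large $C_0$ if
$$\sup_z\nu\{|\theta-z|\le t\}\le Ct^\alpha\quad\text{for all }t>0.\tag{12}$$

**Lemma C.1.** For every $P\in\mathcal P$ and every nonrandom feasible $\psi$,
$$\mathcal E_n\ge\mathbb E\big(G(\hat\pi,\psi)-R^*\big)_+.$$

*Proof.* Partition $[0,1]^d$ into cubes $Q$ of side $1/k$. In each, choose a subset of mass $\int_Q\psi$, and let $A_k$ be the union of these subsets. Then $\mathbb I_{A_k}$ is feasible and converges weakly to $\psi$ in $L^2(\nu)$. Let $e^k$ give return $U$ on $A_k$ and $L$ elsewhere. For every sample,
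$$R_{e^k}(\hat\pi)\ge G(\hat\pi,\mathbb I_{A_k})\to G(\hat\pi,\psi).$$
Apply Fatou's lemma. ∎

In both constructions below, a *cell* is a cube of side $h$ with center $x_i$, and $D_i$ is the concentric cube of side $h/2$. We write $\varphi_i(x)=\varphi((x-x_i)/h)$ for a smooth bump with values in $[0,1]$ that equals one on $D_i$ and vanishes near the boundary of the cell and outside it. In each family of laws, $\nu$ does not depend on the parameter $\omega$, and $\bar\pi_\omega=\mathbb E_\omega\hat\pi$.

### C.2. The trade-off and the root-$n$ term

Let $1/h\ge2$ be an integer. Partition $[0,1]^d$ into cells and let $\nu$ be uniform on $\bigcup_iD_i$, so that $\nu(D_i)=h^d$. For $\omega_i\in[-1,1]$ and a small constant $c_0$, put
$$\theta_\omega(x)=\frac12+c_0\Big[x^{(1)}+h^\beta\sum_i\varphi_i(x)\Big(\omega_i+\frac{x^{(1)}-x_i^{(1)}}h\Big)\Big],$$
where $x^{(1)}$ is the first coordinate. Assumption 3.2 holds uniformly in $h$ and $\omega$.

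Given $X\in D_i$, the variable $\theta_\omega(X)$ is uniform on an interval of length $c_0(h+h^\beta)/2$. The sets $D_i$ on which any given value is attained have total mass $O(h+h^\beta)$. So $\theta_\omega(X)$ has a bounded density, and (12) holds.

Define $\pi^*_\omega=(U-\lambda)/W$ and $\psi^*_\omega=(\gamma-L)/W$, with $\lambda$ and $\gamma$ chosen so that both integrate to $\epsilon$. For small $c_0$, both are uniformly close to $\epsilon$, and $\lambda,\gamma\ge c$. By (3) they form a saddle point, and $G(\pi^*_\omega,\psi)=R^*$ whenever $\int\psi=\epsilon$.

Given a function $\chi$ with $|\chi|\le1$, let
$$\bar\chi=\frac{\int\chi/W}{\int1/W},\qquad \psi=\psi^*_\omega+c\,\frac{\chi-\bar\chi}W.$$
For small $c$, this is a policy with $\int\psi=\epsilon$. For every feasible $\pi$,
$$G(\pi,\psi)-R^*=\int(\pi^*_\omega-\pi)(L+\psi W)=(\gamma-c\bar\chi)\Big(\epsilon-\int\pi\Big)+c\int\chi(\pi^*_\omega-\pi)\ge c\int\chi(\pi^*_\omega-\pi).$$
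Take $\chi=\operatorname{sign}(\pi^*_\omega-\bar\pi_\omega)$ and $\chi=\pm\mathbb I_{D_1}$ in Lemma C.1, and take $\chi=\operatorname{sign}(\pi^*_\omega-\hat\pi)$ in (2). This yields
$$\int|\bar\pi_\omega-\pi^*_\omega|\le C\mathcal E_n,\qquad
\mathbb E_\omega\Big|\int_{D_1}(\hat\pi-\pi^*_\omega)\Big|\le C\mathcal E_n,\qquad
\mathbb E_\omega\int|\hat\pi-\pi^*_\omega|\le C\mathcal E_n^{\sup}.\tag{13}$$

We have $\pi^*_\omega=(u-\lambda/\theta)/(u-l)$ and $\lambda\int\theta^{-1}=u-\epsilon(u-l)$. Thus, for $x\in D_i$,
$$\partial_{\omega_i}\pi^*_\omega(x)=\frac{\lambda c_0h^\beta}{(u-l)\theta(x)}\left(\frac1{\theta(x)}-\frac{\int_{D_i}\theta^{-2}}{\int\theta^{-1}}\right)\ge ch^\beta,\tag{14}$$
because $\nu(D_i)\le1/2$ and $\theta$ is nearly constant.

*The root-$n$ term.* Take $h=1/2$, $\omega_1=\pm n^{-1/2}$ and all other $\omega_i=0$. The two sample laws have bounded Kullback–Leibler divergence. By (14), their values of $\int_{D_1}\pi^*_\omega$ differ by at least $cn^{-1/2}$. Le Cam's two-point bound and (13) give $\mathcal E_n\ge cn^{-1/2}$.

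*Part (b).* Draw $\omega$ uniformly from its cube. Integration by parts gives $\mathbb E[\omega_if]=\frac12\mathbb E[(1-\omega_i^2)\,\partial_{\omega_i}f]$ for smooth $f$. Apply this to $f=\pi^*_\omega(x)-\bar\pi_\omega(x)$ with $x\in D_i$. By (14),
$$ch^\beta\le\mathbb E|\pi^*_\omega(x)-\bar\pi_\omega(x)|+\mathbb E|\partial_{\omega_i}\bar\pi_\omega(x)|.\tag{15}$$

Let $h^\beta\Xi_i$ be the likelihood score of the sample for $\omega_i$. Given $\omega$, the variable $\Xi_i$ is a sum of $n$ independent, centered, bounded terms, each nonzero with probability at most $h^d$. Since it is centered,
$$\partial_{\omega_i}\bar\pi_\omega(x)=h^\beta\,\mathbb E_\omega\big[(\hat\pi(x)-\pi^*_\omega(x))\,\Xi_i\big].$$
Now also draw $x\sim\nu$ independently. Put $Z=|\hat\pi(x)-\pi^*_\omega(x)|\in[0,1]$, and let $\Xi=\Xi_i$ for the cell containing $x$. Choose $h^\beta$ within a constant factor of a large multiple of $\rho$. Integrating (15) and using (13) gives
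$$\mathbb E[Z|\Xi|]\ge c,\qquad \mathbb EZ\le C\bar\rho.$$

Let $k=nh^d$. Since $\mathbb E|\Xi|\le Ck$, we have $k\ge c$. The summands of $\Xi/\sqrt k$ are therefore bounded and have bounded total variance, so $\mathbb E\exp(|\Xi|/\sqrt k)\le C$. Jensen's inequality under the measure with density $Z/\mathbb EZ$ gives
$$c\le\mathbb E[Z|\Xi|]\le\sqrt k\;\mathbb EZ\,\log\frac C{\mathbb EZ}\le C\sqrt k\;\bar\rho\log\frac4{\bar\rho}.$$
Substituting $k\asymp n\rho^{d/\beta}$ proves (b).

### C.3. The margin term

If $\alpha\beta\ge d/2$, the root-$n$ term already proves (a). Assume that $\alpha\beta<d/2$. Let $h=c_3n^{-1/(2\beta+d)}$ for a small constant $c_3$, and put $t=h^\beta$.

Let $Q$ be the cube with a corner at the origin and side $h\lceil t^{\alpha/d}/h\rceil$, which lies between $t^{\alpha/d}$ and $2t^{\alpha/d}$. Partition $Q$ into cells indexed by $i\ge1$. For a small constant $c_1$ and large $n$, let $\nu$ be uniform on the union of
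$$D_0=[1/2,1]^d,\qquad D'=[0,c_1]^d\setminus Q,\qquad\text{and the sets }D_i\subset Q.$$
This law satisfies the design conditions of Assumption 3.2, and $\sum_{i\ge1}\nu(D_i)\asymp t^\alpha$.

On $D_0$, set $\theta=\frac12+c_0x^{(1)}$. Define $\psi=\mathbb I_{D_0}(\gamma-L)/W$, with $\gamma$ chosen so that $\int\psi=\epsilon$. On $[0,c_1]^d$, for signs $\omega_i=\pm1$, set
$$\theta_\omega(x)=\frac\gamma l+\|x\|_2^{d/\alpha}+C_4\,t\sum_i\omega_i\varphi_i(x),\qquad C_4=2(2\sqrt d)^{d/\alpha}.$$
Then $\|x\|_2^{d/\alpha}\le C_4t/2$ on $Q$. Join the two formulas for $\theta$ by a fixed smooth cutoff. The Hölder norm is bounded because $d/\alpha>\beta$.

On $\mathcal X\setminus D_0$, the function $\theta_\omega$ equals $\|x\|_2^{d/\alpha}$ plus one of three constants. For $z\ge0$, the set $\{z\le\|x\|_2^{d/\alpha}\le z+t'\}$ has volume $C\{(z+t')^\alpha-z^\alpha\}\le Ct'^\alpha$. On $D_0$, $\theta$ has a bounded density. So (12) holds.

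Define a comparison policy $\pi^\circ_\omega$. It equals $1$ on $D'$ and on each $D_i$ with $\omega_i=1$. It equals $1-c_2$ on each $D_i$ with $\omega_i=-1$, for a small constant $c_2$. On $D_0$ it equals $(U-\lambda)/W$, with $\lambda$ chosen so that $\int\pi^\circ_\omega=\epsilon$. As $c_0,c_1\to0$,
$$\gamma\to\tfrac12\{l+\epsilon(u-l)\},\qquad \lambda\to\tfrac12\{u-\epsilon(u-l)\}.$$
Hence, for small constants and large $n$, both $\psi$ and $\pi^\circ_\omega$ are policies, and $\theta_\omega\in[1/4,4/5]$ on $\mathcal X$. Moreover $\lambda-\gamma$ is bounded away from zero, because $\epsilon<1/2$.

The coefficient of the second argument in $G(\pi^\circ_\omega,\cdot)$ is $U-\pi^\circ_\omega W$. It equals $\lambda>0$ on $D_0$, and elsewhere it is at most $L+c_2W<\lambda$. So $\psi$ is a best response, and $R^*\le G(\pi^\circ_\omega,\psi)$. For every feasible $\pi$,
$$G(\pi,\psi)-R^*\ge\gamma\Big(\epsilon-\int\pi\Big)+\int_{\mathcal X\setminus D_0}(\pi^\circ_\omega-\pi)(L-\gamma)\ge\sum_{i\ge1}\int_{D_i}(\pi^\circ_\omega-\pi)(L-\gamma),$$
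since $\pi^\circ_\omega=1$ and $L\ge\gamma$ on $D'$. Lemma C.1 now gives
$$\mathcal E_n\ge\sum_{i\ge1}\int_{D_i}(\pi^\circ_\omega-\bar\pi_\omega)(L-\gamma).\tag{16}$$

Fix all signs except $\omega_i$, and let $\bar\pi_\pm$ be the two resulting mean policies. By Pinsker's inequality, $|\bar\pi_+-\bar\pi_-|\le C\sqrt{nh^dt^2}\le c_2/2$ for small $c_3$. At $x\in D_i$, write $z=\|x\|_2^{d/\alpha}$. The two integrands in (16) add up to
$$l(C_4t+z)(1-\bar\pi_+)+l(C_4t-z)(\bar\pi_--1+c_2)\ge l(C_4t-z)(c_2+\bar\pi_--\bar\pi_+)\ge ct.$$
Averaging (16) over the signs gives $\mathcal E_n\ge ct^{1+\alpha}$, which completes the proof of (a). ∎

## D. Proofs of Theorem 5.4 and Corollary 5.5

**Proof of Theorem 5.4.** For the upper bound, take $n=\lfloor N_0\log^{C'}(1/\rho)\rfloor$ with $C'$ large, so that $\log n\asymp\log(1/\rho)$. Let $h_0$ be the largest dyadic number with
$$h_0^\beta\le\min\{\delta,\ c\rho/\log n\}.$$
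The third term of $N_0$ ensures that $h_0\ge h_{\min}$. The first two terms make $n^{-1/2}+\delta^{1+\alpha}\log n$ a small multiple of $\rho$, so $\mathcal E_n\le\rho$ by Theorem 5.2.

If the minimum above equals $\delta$, then $\sigma(h_0)\le C\delta$ is a small multiple of $\rho\le\bar\rho$. Otherwise the third term of $N_0$ makes $\sigma(h_0)$ a small multiple of $\bar\rho$. In both cases $\mathcal E_n^{\sup}\le\bar\rho$.

For the lower bound, Theorem 5.3(b) gives the third term and shows that $n$ must be large when $\rho$ is small. Theorem 5.3(a) then gives the first two terms. ∎

**Proof of Corollary 5.5.** The upper bounds in part 1 follow from Theorem 5.2 with $h_0\asymp\delta^{1/\beta}$ and with $h_0\asymp h_{\min}$. The lower bounds follow from Theorem 5.3(a), and from Theorem 5.3(b) with $\bar\rho=\rho$ and with $\bar\rho=2$. Parts 2 and 3 follow by substituting the stated rates into Theorem 5.3(b). ∎
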